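\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{microtype}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Convergence speed of the GenCol algorithm\\
for two-marginal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genetic Column Generation (GenCol) solves a transport problem with $n$ marginal points in total while storing at most $\beta n$ configurations. Friesecke and Penka proved almost sure convergence for two marginals and $\beta\ge2$, and left the speed open. We show that $\beta\ge1$ suffices. If no two nontrivial partial sums of the two marginals are closer than $\delta>0$, the expected error decays geometrically, and an exact solution is reached after $O(n^4\delta^{-1}\log(n/\delta))$ expected iterations, whatever the cost. The factor $\delta^{-1}$ is necessary. For every fixed $\beta$ we construct problems on which GenCol needs more than $\delta^{-1}/n^2$ iterations, and exponentially many in $n^{1/4}$. The number of iterations remains superpolynomial with storage $n^{2-\varepsilon}$. On the other hand, restarting GenCol with $\beta=2$ on rounded marginals solves every two-marginal problem, with arbitrary real costs and marginals, in $O(n^8\log^2n)$ expected iterations.
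\end{abstract}

\section{Introduction}

A transport problem between measures on $\ell_1$ and $\ell_2$ points has $\ell_1\ell_2$ unknowns, yet some optimal plan uses fewer than $n=\ell_1+\ell_2$ of them. It is therefore natural to work with only $O(n)$ unknowns at a time, and to ask how much time this saving in storage costs.

Genetic Column Generation (GenCol), introduced by Friesecke, Schulz and V\"ogler \cite{FSV} and extended by Friesecke and Penka \cite{FP22}, is a particularly simple method of this kind. It solves the problem exactly on a set of at most $\beta n$ configurations, adds a random mutation of an active configuration which violates the dual constraint, and forgets old inactive configurations. For two marginals and $\beta\ge2$, Friesecke and Penka \cite{FP} proved that it finds an optimal plan with probability one. They point out that their argument does not account for the exponential decay of the error seen in computations.

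Related methods with small storage are in a similar position. Xie, Wang and Zhang \cite{XWZ} prove geometric convergence of random block coordinate descent with blocks of size $n$, but for such blocks their rate constant contains the inverse of a large binomial coefficient. Xia, Ding, Liang and Zhang \cite{XDLZ} prove finite termination for a method which inserts the most violated constraints and prunes to linear size. Keck \cite{Keck} gives a fast network simplex code in linear memory and makes no claim on its iteration count. Specially designed pivot rules do make the network simplex method strongly polynomial \cite{Orlin97}, but they do not choose the entering configuration at random. We know of no earlier polynomial upper bound or superpolynomial lower bound for two-marginal GenCol.

In this paper we strengthen the convergence theorem of \cite{FP} as follows.
\begin{itemize}
\item Convergence holds for all $\beta\ge1$, which is the smallest possible value (Theorem \ref{T:conv}).
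\item The expected error decays geometrically. The rate is independent of the cost and is governed by the \emph{resolution} $\delta$ of the marginals (Theorem \ref{T:rate}). For uniform marginals on equally many points, after the usual perturbation against degeneracy, the contraction factor is at most $1-n^{-3}$.
\item If GenCol with $\beta=2$ is restarted on successively finer roundings of the marginals and retains the previous solution, the expected number of iterations is bounded by a polynomial in $n$ alone (Theorem \ref{T:restart}).
\item Without restarts, the dependence on $\delta$ in Theorem \ref{T:rate} is optimal up to a polynomial in $n$. In particular GenCol is not a polynomial algorithm, even if it may store $n^{2-\varepsilon}$ configurations (Theorem \ref{T:lower}).
\end{itemize}

The upper bounds adapt classical ideas. These are the analysis of Dantzig's pivot rule by Orlin \cite{Orlin85} and by Kitahara and Mizuno \cite{KM}, and the scaling and rounding schemes of Edmonds and Karp \cite{EK} and Tardos \cite{Tardos}.

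Most of the work goes into the lower bound. It starts from a layered network in the style of Zadeh \cite{Zadeh}; see also \cite{DS}. To steer the random choices we use chains which are built slowly and dismantled quickly. This idea is due to Friedmann, Hansen and Zwick \cite{FHZ}, who used it against the Random-Edge simplex rule on Markov decision processes. Two obstacles are new here. A transport problem has none of the stochastic transitions on which their construction relies. Moreover GenCol, unlike the simplex method, remembers inactive configurations and optimizes over all of them, so a dismantled chain is restored at once unless the algorithm has first been made to forget it.

\section{Sparsity and resolution}\label{S:prelim}

Let $|X|=\ell_1$, $|Y|=\ell_2$ and $n=\ell_1+\ell_2$. The marginals $\mu=(\mu_1,\mu_2)$ are strictly positive functions on $X$ and $Y$ with equal total mass, not necessarily $1$. Given $c\colon X\times Y\to\R$, the problem is
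\begin{equation}\label{OT}\tag{OT}
\text{minimize }\langle c,\gamma\rangle\text{ over all }\gamma\colon X\times Y\to[0,\infty)\text{ with marginals }\mu .
\end{equation}
Elements of $X\times Y$ are called configurations, and we view them as edges of a bipartite graph. The \emph{gain} of $e=(x,y)$ with respect to potentials $u_1,u_2$ is
\[
g(e)=u_1(x)+u_2(y)-c(x,y).
\]

The marginal constraints have rank $n-1$, and the extreme plans are those supported on forests. The north-west corner rule produces one such plan. A spanning tree $T$ carries a unique signed plan $\gamma_T^\mu$ with marginals $\mu$, namely
\begin{equation}\label{eq:tree}
\gamma_T^\mu(x,y)=\mu_1(A)-\mu_2(B),
\end{equation}
where $A\cup B$ is the component of $x$ in $T\setminus\{(x,y)\}$. We call $T$ \emph{dual feasible} if the potentials with $g=0$ on $T$ satisfy $g\le0$ everywhere. If in addition $\gamma_T^\mu\ge0$, this plan solves \eqref{OT}. To obtain a dual feasible tree, fix $x_0$, take all $(x_0,y)$, and add for each $x\ne x_0$ one configuration minimizing $c(x,y)-c(x_0,y)$.

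\begin{dfn}
The \emph{resolution} of $\mu$ is the minimum of $|\mu_1(A)-\mu_2(B)|$ over all $A\subset X$, $B\subset Y$ with $(A,B)\ne(\emptyset,\emptyset),(X,Y)$.
\end{dfn}

If the resolution is at least $\delta>0$, then the support of every extreme plan is a spanning tree, and its positive entries are at least $\delta$ by \eqref{eq:tree}. Generic marginals have positive resolution. For rational marginals it can be enforced by a classical perturbation \cite{Orden}.

\begin{lma}\label{L:perturb}
Let all entries of $\mu$ be multiples of $\varepsilon$. Define $\mu'$ by adding $\varepsilon/n$ to every entry of $\mu_1$ and $\ell_1\varepsilon/n$ to one entry $\mu_2(y_0)$. Then $\mu'$ has resolution at least $\varepsilon/n$, and $\gamma_T^{\mu'}\ge0$ implies $0\le\gamma_T^\mu\le n\gamma_T^{\mu'}$.
\end{lma}

\begin{proof}
The perturbation changes $\mu_1(A)-\mu_2(B)\in\varepsilon\mathbb Z$ by $r\varepsilon/n$, where $r=|A|-\ell_1\mathbf 1_B(y_0)$ and $|r|<n$. If $r\ne0$, the result has modulus at least $\varepsilon/n$. If $r=0$, then $A\in\{\emptyset,X\}$, and the difference vanishes only in the two excluded cases. The second claim follows from \eqref{eq:tree}: on $T$, the entries of $\gamma_T^{\mu'}$ are at least $\varepsilon/n$, and those of $\gamma_T^\mu$ are multiples of $\varepsilon$ within $(n-1)\varepsilon/n$ of them.
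\end{proof}

We will use flow decomposition \cite[Section 3.5]{AMO} in the following form. The difference $\varphi-\psi$ of two nonnegative flows in a network is a sum of flows along simple paths and cycles, which traverse an arc forward only if $\varphi>\psi$ on it, and backward only if $\varphi<\psi$. The amounts on the paths add up to half the $\ell^1$ distance between the two supply vectors. Subtracting any of the cycles from $\varphi$ leaves a nonnegative flow with the same supplies.

\begin{lma}\label{L:prox}
Let $\gamma^\circ\ge0$ have marginals $\mu^\circ$ and be supported in a dual feasible tree $T$. Suppose $\Omega\supset T$ supports a plan with marginals $\mu$. Then some cheapest plan $\gamma$ with marginals $\mu$ and support in $\Omega$ satisfies $\|\gamma-\gamma^\circ\|_\infty\le\frac12\|\mu-\mu^\circ\|_1$.
\end{lma}

\begin{proof}
Take any cheapest plan $\gamma$ and decompose $\gamma-\gamma^\circ$. For the potentials of $T$, backward edges have gain $0$ and forward edges have gain at most $0$. So every cycle has nonnegative cost. Subtract all cycles from $\gamma$.
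\end{proof}

\section{Genetic Column Generation}\label{S:GenCol}

The algorithm stores a set $\Omega$ of at most $Q=\lfloor\beta n\rfloor$ configurations which supports a plan. The \emph{reduced problem} is \eqref{OT} restricted to plans supported in $\Omega$. We denote by $\gamma$ its current solution and by $g$ the gain for the current dual solution. Configurations in $\supp\gamma$ are \emph{active}. Duality gives $g\le0$ on $\Omega$, $g=0$ on $\supp\gamma$, and
\begin{equation}\label{eq:gap}
\langle c,\gamma\rangle-\langle c,\gamma'\rangle=\langle g,\gamma'\rangle\qquad\text{for every plan }\gamma'.
\end{equation}
A \emph{child} arises from an active configuration, its \emph{parent}, by changing one entry. One \emph{iteration} consists of three steps.
\begin{enumerate}
\item Try the pairs (parent, child) in uniformly random order, and \emph{accept} the first child with positive gain into $\Omega$. If there is none, stop. In that case $\gamma$ is optimal by \eqref{eq:gap}.
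\item (Tail clearing.) If $|\Omega|>Q$, remove the $\kappa$ oldest inactive configurations.
\item Solve the reduced problem and its dual again.
\end{enumerate}
As in \cite{FP}, the solver returns an extreme plan and keeps the previous plan if that is still optimal. It may return any dual optimizer. Age may be counted from the last acceptance, or from the last acceptance or activity. The new child is the youngest configuration. Throughout we assume
\begin{equation}\label{eq:batch}
\beta\ge1,\qquad 1\le\kappa\le Q-n+1 .
\end{equation}
This covers single removals for all $\beta\ge1$, and the batches $\kappa=n$ of \cite{FP} for $\beta\ge2$. At least $n$ configurations survive a clearing, so the new child is never removed.

The configuration $e=(x,y)\notin\supp\gamma$ has
\[
d(e)=\deg x+\deg y\ge2
\]
parents, with degrees taken in $\supp\gamma$. Hence step 1 selects among the configurations of positive gain with probability proportional to $d(e)$. The independent trials used in \cite{FP22} have the same law. Since there are fewer than $n^2$ pairs,
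\begin{equation}\label{eq:prob}
\text{each $e$ with $g(e)>0$ is accepted with probability at least }2/n^2 .
\end{equation}

\section{Convergence}\label{S:conv}

Let $G_t$ be the cost after $t$ iterations minus the optimal cost, with $G_t=0$ once the algorithm has stopped. This sequence is nonincreasing.

\begin{thm}\label{T:conv}
Assume \eqref{eq:batch}. For any cost, any marginals and any feasible initial set, GenCol reaches a solution of \eqref{OT} after finitely many iterations with probability $1$.
\end{thm}

\begin{proof}
If the current plan $\gamma$ is not optimal, it has a cheaper neighbour $\gamma'$ on the polytope of plans. Let $S=\supp\gamma\cup\supp\gamma'$. The edge between the two plans has dimension $1$, and this equals $|S|$ minus the rank of the constraints restricted to $S$. Thus $|S|\le n$.

As long as the plan is $\gamma$, \eqref{eq:gap} provides an element of $S\setminus\Omega$ with positive gain, and \eqref{eq:prob} applies to it. Suppose that from now on only such elements are accepted. They are then the youngest inactive configurations, and there are at most $n-|\supp\gamma|$ of them. So none is removed while the plan is $\gamma$, and the plan must change within $n$ iterations. Hence, whatever the past, the cost strictly decreases within $n$ iterations with probability at least $(2/n^2)^n$. There are only finitely many extreme plans.
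\end{proof}

\begin{thm}\label{T:rate}
Assume \eqref{eq:batch}, let $\mu$ have resolution at least $\delta>0$, and put $\Delta=\|\mu_1\|_\infty$. For any cost and any feasible initial set,
\[
\E\,G_t\le\Bigl(1-\frac{2\delta}{n^2\Delta}\Bigr)^tG_0 ,
\]
and the expected number of iterations until GenCol stops is at most
\[
n^4\,\frac{\Delta}{\delta}\,\ln\frac{n^2\Delta}{\delta}.
\]
The same holds for any tail clearing which spares the active configurations and the new child, and for any $\Delta\ge\delta$ with the following property: for each set $\Omega$ that can occur, the reduced and the full problem have optimizers $\hat\gamma$ and $\gamma^\star$ with $\|\hat\gamma-\gamma^\star\|_\infty\le\Delta$.
\end{thm}

\begin{proof}
The value $\|\mu_1\|_\infty$ has the stated property, so we prove the general version. Put $\rho=2\delta/(n^2\Delta)$. An accepted configuration $e$ closes a cycle with the tree $\supp\gamma$. Moving mass around this cycle until an entry vanishes gives an extreme plan supported in the new set $\Omega$. Its entry at $e$ is at least $\delta$, so the cost drops by at least $\delta g(e)$. On the other hand, $g(e)>0$ implies $\hat\gamma(e)=0$ and thus $\gamma^\star(e)\le\Delta$. By \eqref{eq:gap}, $G_t\le\Delta\sum_eg(e)^+$. By \eqref{eq:prob}, the conditional expectation of the drop is at least $2\delta n^{-2}\sum_eg(e)^+\ge\rho G_t$. This proves the first claim.

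Now fix a dual optimizer of the full problem and let $s\ge0$ be the negative of its gain. Every plan $\gamma'$ exceeds the optimal cost by $\langle s,\gamma'\rangle$. Suppose $G_t>0$. Where $s>0$ we have $\gamma^\star=0$ and so $\hat\gamma\le\Delta$. As $\ell_1\ell_2\le n^2/4$, some $e\in\supp\hat\gamma$ satisfies $s(e)\ge4G_t/(n^2\Delta)$. Some extreme optimizer of the reduced problem is positive at $e$, so also $\delta s(e)\le G_t$.

After $r=\lceil\rho^{-1}\ln(n^2\Delta/\delta)\rceil$ further iterations, the expected error is at most $\delta s(e)/4$. By Markov's inequality, the nonincreasing set $\{e:\delta s(e)\le G_t\}$ has then lost an element with probability at least $3/4$. So the expected time until $G_t=0$ is at most $n^2r/3$, which is below the stated bound. At that point the algorithm stops, because the spanning tree $\supp\gamma$ forces $g=-s$.
\end{proof}

\begin{cor}
Let $\mu_1,\mu_2$ be probability vectors whose entries are multiples of $1/M$, and run GenCol on the marginals $\mu'$ of Lemma \ref{L:perturb}. Let $T$ be the support of its plan after $t$ iterations. Then $\gamma_T^\mu$ is a plan for $\mu$, and its expected error is at most
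\[
n\Bigl(1-\frac1{n^3M\|\mu_1\|_\infty}\Bigr)^tG_0 .
\]
\end{cor}

\begin{proof}
Take $\delta=1/(nM)$ and $\Delta=2\|\mu_1\|_\infty$. The final tree is optimal for both $\mu$ and $\mu'$, so both errors are measured by the same $s$. Now use $\gamma_T^\mu\le n\gamma_T^{\mu'}$.
\end{proof}

Only the ratio $\Delta/\delta$ enters Theorem \ref{T:rate}. Rounding the marginals makes $\delta$ large, and keeping a previous solution in $\Omega$ makes $\Delta$ small. Algorithm \ref{A:restart} does both.

\begin{algorithm}
\caption{GenCol with restarts}\label{A:restart}
\begin{algorithmic}[1]
\State $T\gets$ a dual feasible tree
\While{$\theta:=-\min\gamma_T^\mu>0$}
\State Round the north-west corner plan of $\mu$ up to multiples of $\varepsilon=\theta/(2n)$
\State $\mu'\gets$ its marginals, perturbed as in Lemma \ref{L:perturb}
\State $\Omega\gets T\cup{}$support of the north-west corner plan of $\mu'$
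\State Run GenCol for $\mu'$ with $\beta=2$, $\kappa=1$, exempting $T$ from tail clearing
\State $T\gets$ support of the resulting plan
\EndWhile
\State \Return $\gamma_T^\mu$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{T:restart}
For arbitrary real costs and marginals, Algorithm \ref{A:restart} returns an exact solution of \eqref{OT}. Its reduced problems have at most $2n$ configurations, and the expected total number of GenCol iterations is $O(n^8\log^2n)$.
\end{thm}

\begin{proof}
Tail clearing is always possible, since at most $2n-1$ configurations are active, in $T$, or new. When GenCol stops, its support is a dual feasible tree. So $T$ is always dual feasible and the output is optimal.

Consider one round. We have $\mu'\ge\mu$, and the added mass is at most $n\varepsilon=\theta/2$. The positive part $\gamma^\circ$ of $\gamma_T^\mu$ has marginals $\mu^\circ\ge\mu$, with added mass at most $(n-1)\theta$. Hence $\frac12\|\mu'-\mu^\circ\|_1\le n\theta$. Lemma \ref{L:prox}, applied to $\Omega$ and to $X\times Y$, shows that $\Delta=2n\theta$ is admissible in Theorem \ref{T:rate}. With $\delta=\theta/(2n^2)$, the round takes at most $4n^7\ln(4n^5)$ iterations in expectation, whatever the past.

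By \eqref{eq:tree}, the signed plans for $\mu$ and $\mu'$ on the new tree differ by at most $\theta/2$ in each entry. So $\theta$ at least halves in every round. We count the rounds by an argument of Goemans (see \cite{Radzik}). If $q$ rounds are executed, their values of $\theta$ are $\theta_r=\langle a_r,\mu\rangle$ with $a_r\in\{0,\pm1\}^n$. The polyhedron
\[
\{w\in\R^n:\ w\ge0,\ \langle a_q,w\rangle=1,\ \langle a_r-2a_{r+1},w\rangle\ge0\text{ for }r<q\}
\]
contains $\mu/\theta_q$, and hence has a vertex $w$. By Cramer's rule its entries are at most $3^nn!$. Therefore $2^{q-1}\le\langle a_1,w\rangle\le n3^nn!$, and $q=O(n\log n)$.
\end{proof}

\subsubsection*{Remarks.}
\begin{enumerate}
\item The range $\beta\ge1$ cannot be enlarged. For positive resolution, $n-1$ configurations are active, and one more place is needed for the child.
\item Theorem \ref{T:restart} does not compete with the running times of the best network flow algorithms. Its point is that the random search of GenCol, with linear storage, suffices for a bound in $n$ alone.
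\end{enumerate}

\section{A Counterexample to polynomial convergence}\label{S:lower}

Without tail clearing, GenCol stops after at most $\ell_1\ell_2$ iterations. With tail clearing, even modest accuracy can be out of reach.

\begin{thm}\label{T:lower}
There are constants $C$ and $k_0$ with the following property. For every integer $k\ge k_0$ and every $\beta\in[1,2^k]$ there is a transport problem with
\[
\ell_1=\ell_2=\ell,\qquad k^3(k+\beta)\le\ell\le Ck^3(k+\beta),
\]
with probability marginals of resolution $\delta\ge(2^{k+6}k\ell^2)^{-1}$, and a feasible initial set of size $2\ell-1$, such that with probability at least $1-2^{-k}$
\[
G_t\ge\frac{\|c\|_\infty}{16\,\ell}>0\qquad\text{for all }t\le2^k\ell .
\]
This holds for every solver, batch size and notion of age allowed in Section \ref{S:GenCol}.
\end{thm}

For fixed $\beta$ the number of iterations is thus exponential in $\ell^{1/4}$. Since $2^k\ell\ge\delta^{-1}/\ell^2$, it matches Theorem \ref{T:rate} up to a polynomial in $\ell$. For $0<\varepsilon\le3/4$, the choice $\beta=k^{3/\varepsilon-3}$ gives storage of order $\ell^{2-\varepsilon}$ and a number of iterations exponential in $\ell^{\varepsilon/3}$.

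We first describe a small network, the skeleton, with an improving sequence of about $2^{k+1}$ spanning trees. Shortcuts exist, but the next tree is always reached through the improving arc on the lowest level. We then replace each arc by a path which GenCol can only discover one arc at a time, with longer paths on higher levels. One potential in the skeleton oscillates along the sequence, and this makes partly discovered paths inactive again. A last component generates enough acceptances to push them out of $\Omega$.

\subsection{Networks as transport problems}

Put $V=2^{k+5}$. Consider a directed graph on $\ell$ nodes without loops or parallel arcs, in which every directed cycle has positive cost. Let $\sigma$ be a vector of supplies (outflow minus inflow) with sum $0$, and let $D$ exceed the total positive supply. Following \cite{Orden}, let $X=Y$ be the set of nodes and put
\[
\mu_1=D+\sigma,\qquad\mu_2=D .
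\]
Arcs keep their costs, diagonal configurations cost $0$, and all other configurations cost $2V$. We divide by the total mass $\ell D$ only at the end.

Let $\Omega$ be feasible and consist of the diagonal and some arcs. Optimal flows on these arcs contain no directed cycle, so less than $D$ units enter any node. The optimal plans are therefore the optimal flows, completed by positive diagonal entries. In particular the diagonal is active and $u_2=-u_1$. Writing $\pi=u_1$, we have
\[
g(x\to y)=\pi(x)-\pi(y)-c(x,y),
\]
and the optimal cost is $\langle\sigma,\pi\rangle$.

\subsection{The skeleton}

The nodes of the skeleton are $z=v_0=w_0$ and $v_j,w_j$ for $1\le j\le k$. \emph{Level} $j$ consists of four arcs of cost $2^j$:
\[
\text{the \emph{in-arcs} }v_j\to v_{j-1},\ w_j\to v_{j-1},\qquad
\text{the \emph{out-arcs} }w_{j-1}\to v_j,\ w_{j-1}\to w_j .
\]
There is also a \emph{bypass} $w_k\to v_k$ of cost $V$. The supplies are
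\[
\sigma_0(z)=2,\qquad\sigma_0(v_j)=-2^{j+1}-\mathbf 1_{j=k},\qquad\sigma_0(w_j)=2^{j+1}-\mathbf 1_{j=k}\qquad(j\ge1).
\]

For $f\in[0,2^{k+2}]$ put $\xi_{k+1}=f$ and $\xi_j=|\xi_{j+1}|-2^{j+1}$. By downward induction, $|\xi_j|$ is the distance from $f$ to the odd multiples of $2^{j+1}$, for $1\le j\le k$. A \emph{state} is an odd integer $f$ with $3\le f\le2^{k+2}-5$. It is \emph{high} if $f\equiv1$ and \emph{low} if $f\equiv3\pmod4$. In each state exactly one level $i=i(f)$ has $|\xi_i|=1$, and all others have $|\xi_j|\ge3$.

Let $(a_j,b_j)=(v_j,w_j)$ if $\xi_j>0$, and $(a_j,b_j)=(w_j,v_j)$ otherwise. Define a flow $\varphi_f$ by sending
\[
f\text{ along the bypass},\quad|\xi_j|-1\text{ along }a_j\to v_{j-1},\quad|\xi_j|+1\text{ along }w_{j-1}\to b_j .
\]
The net flows from $v_j$ and $w_j$ into level $j$ are $\xi_j-1$ and $-\xi_j-1$, from which one reads off that $\varphi_f$ has supplies $\sigma_0$. Its support $T_f$ consists of the bypass, the out-arc $w_{i-1}\to b_i$, and two arcs on each level $j\ne i$. This is a spanning tree, and $\varphi_f\ge2$ on it.

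Let $\pi_f$ be the potential with $\pi_f(v_k)=0$ and zero gain on $T_f$. For an arc $e=(a\to b)$ of level $j$, put $h_e=\pi_f(z)$ if $e$ is an in-arc and $h_e=\pi_f(z)+2^j$ if it is an out-arc. We split its gain in state $f$ as $g_1(e)+g_2(e)$, where
\[
g_1(e)=\pi_f(a)-h_e,\qquad g_2(e)=h_e-\pi_f(b)-2^j .
\]
Finally, let $e_f$ be the arc $w_{i-1}\to a_i$ if $f$ is high, and $a_i\to v_{i-1}$ if $f$ is low.

\begin{lma}\label{L:skeleton}
Let $f$ be a state and $i=i(f)$.
\begin{enumerate}
\item[(a)] Arcs outside $T_f$ satisfy $g_1\le-2$ if $f$ is high, and $g_2\le-2$ if $f$ is low. On levels below $i$ they satisfy both inequalities.
\item[(b)] The gain of $e_f$ is at least $V/2$. All other arcs of positive gain lie on levels above $i$. The remaining arcs outside $T_f$ have gain at most $-1$.
\item[(c)] Let $f\ge5$ and $i'=i(f-2)$. Then $T_{f-2}$ arises from $T_f$ by adding $e_f$, with flow $2$, and deleting an arc whose gain in state $f-2$ is negative. If $f$ is low, then exactly one of $i,i'$ equals $1$, and no arc of level $i$ has positive gain in state $f-2$.
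\end{enumerate}
\end{lma}

\begin{proof}
Write $\pi=\pi_f$. Deleting the bypass splits $T_f$ into an \emph{upper} component containing $w_k$ and a \emph{lower} one containing $v_k$. The other tree arcs cost less than $V/8$ in total. So $\pi$ is within $V/8$ of $V$ on the upper component, and within $V/8$ of $0$ on the lower one.

For $j\ge i$ the nodes $a_j,b_j$ lie in different components. We claim that $b_j$ is upper if and only if $|\xi_j|$ is locally increasing in $f$. Indeed, $w_j$ is upper if and only if $\xi_j$ is increasing. This is clear for $j=k$, and for $j<k$ it follows from the claim for $j+1$, since $w_j$ is joined to $b_{j+1}$. As $b_j=w_j$ exactly when $\xi_j>0$, the claim follows. All nodes of index less than $i$ lie in the component of $b_i$. Hence $z$ is upper in high states and lower in low states.

For $j\le i$, both $v_{j-1}$ and $w_{j-1}$ are joined to $z$ by a tree path with one arc on each level below $j$. Their potentials are therefore within $2^j-2$ of $\pi(z)$. For $j>i$ this holds for one of the two nodes, and the other lies in the component not containing $z$. Consequently
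\begin{equation}\label{eq:split}
\begin{aligned}
\pi(w_{j-1})-\pi(z)-2^j&\le-2&&\text{if $f$ is high or }j\le i,\\
\pi(z)-\pi(v_{j-1})-2^j&\le-2&&\text{if $f$ is low or }j\le i .
\end{aligned}
\end{equation}
The two left-hand sides are $g_1$ and $g_2$ for the arcs $b_j\to v_{j-1}$ (all $j$) and $w_{j-1}\to a_j$ ($j\ne i$). Only two non-tree arcs remain. For $w_{i-1}\to a_i$, the first line gives $g_1$, and $g_2=\pi(z)-\pi(a_i)$. For $a_i\to v_{i-1}$, the second line gives $g_2$, and $g_1=\pi(a_i)-\pi(z)$. Since $a_i$ and $z$ lie in different components, (a) follows.

These last two arcs, and all non-tree arcs above level $i$, join the two components. Their gain is at least $V/2$ if they start in the upper component and at most $-V/2$ otherwise. On level $i$ the one starting in the upper component is $e_f$. All other non-tree arcs have gain at most $-4$ by \eqref{eq:split}. This proves (b).

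If $f$ is high, only $\xi_i$ changes sign between $f$ and $f-2$. Then $i'=i$, and $e_f$ replaces the out-arc $w_{i-1}\to b_i$. If $f$ is low, no sign changes, and $e_f$ replaces the in-arc $a_{i'}\to v_{i'-1}$. In both cases the deleted arc has level $i'$ and differs from $e_{f-2}$, so its gain is negative by (b).

Now let $f$ be low. Exactly one of $f+1$ and $f-3$ is an odd multiple of $4$, so exactly one of $i,i'$ is $1$. If $i<i'$, the last assertion is contained in (b). If $i>i'$, the tree is unchanged above level $i$, so $b_i$ is still lower in state $f-2$. Both non-tree arcs of level $i$ then start in the lower component.
\end{proof}

\subsection{The full network}

Fix the parameters
\[
\tau=12k,\qquad R=\lceil12\beta\rceil,\qquad\Lambda=160(k+R)\tau,\qquad L_j=(20j-17)\Lambda,
\]
and $\eta=1/(4\ell)$, where $\ell$ is the final number of nodes.

A \emph{fuse} of length $L$ with \emph{anchor} $\alpha$ and \emph{target} $\omega$ consists of new nodes $p_1,\dots,p_L$. Each $p_r$ has exactly two outgoing arcs: the $r$-th \emph{link} $p_r\to p_{r-1}$, where $p_0=\omega$, and an \emph{anchor arc} $p_r\to\alpha$ of cost $0$. The first link has cost $\lambda$, equal to $\eta$ unless stated otherwise. The other links have cost $\eta$. We call $p_L$ the \emph{end} of the fuse.

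\emph{Gates.} Keep the bypass, and replace every arc $e=(a\to b)$ of level $j$ by a \emph{gate}, which consists of
\begin{itemize}
\item a new node $m_e$, the \emph{sink}, which has no outgoing arcs, and a \emph{feed} $z\to m_e$, of cost $0$ if $e$ is an in-arc and $-2^j$ if $e$ is an out-arc;
\item a \emph{long fuse} of length $L_j$ with anchor $m_e$ and target $b$;
\item a \emph{short fuse} of length $3\Lambda$ with anchor $a$, whose target is the end of the long fuse;
\item an \emph{entry arc} of cost $\eta$ from $a$ to the end of the short fuse.
\end{itemize}
The entry arc and the links of the short fuse form the \emph{inlet}. Followed by the links of the long fuse, they form a path from $a$ to $b$, the \emph{route} of $e$. For the long fuse we choose $\lambda\in(2^j-\frac14,2^j)$ so that the route costs exactly $2^j$.

\emph{Timers.} Add a node $o$ with a single outgoing arc $o\to v_k$ of cost $V/2$. Add two fuses of length $L=10R\tau$: the \emph{low timer} with anchor $o$ and target $z$, and the \emph{high timer} with anchor $z$ and target $o$. The $R$ nodes $p_r$ of a timer with $r$ divisible by $10\tau$ are its \emph{taps}. Let $F$ be the number of nodes created so far. Give each timer $F$ new nodes, its \emph{followers}, with an arc of cost $2(L-r)\eta$ from each follower to each tap $p_r$.

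Thus $\ell=3F$ is of order $k^2\Lambda$ and obeys the bounds in Theorem \ref{T:lower}. Every directed cycle avoids the sinks and contains an entry arc, so it has positive cost.

\emph{Supplies.} Put $K=8k\ell$ and $D=2^{k+3}K$. Extend $\sigma_0$ by zero, and let
\[
\sigma=K\sigma_0+\sigma',\qquad\sigma'=1-\ell\,\mathbf 1_{\rm sinks}+(4k-1)\ell\,\mathbf 1_{\{z\}} .
\]
There are $4k$ sinks, so $\sigma'$ has sum $0$ and $\|\sigma'\|_1\le K$. The total positive supply is less than $D/2$. Moreover $\mu_1(A)-\mu_2(B)\equiv|A|\pmod\ell$. This integer can vanish only for $A\in\{\emptyset,X\}$, and hence only in the two trivial cases. After normalization the resolution is therefore at least $1/(\ell D)=(2^{k+6}k\ell^2)^{-1}$.

Let $\psi_f$ be the flow $K\varphi_f$, sent along the bypass and the routes. It is at least $2K$ on its support.

\emph{Initial set.} Let $f_0=2^{k+2}-5$, a low state. The initial set consists of the diagonal, the support of $\psi_{f_0}$, all feeds, the arc $o\to v_k$, one arc from each follower, and the anchor arcs of the timers and of the gates outside $T_{f_0}$. Its arcs form a spanning tree of the network. The flow for $\sigma'$ on this tree has modulus at most $K/2$ and is positive outside $\supp\psi_{f_0}$. Adding $\psi_{f_0}$ shows that the set is feasible.

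\subsection{Potentials during a phase}

A gate is \emph{open} if its route lies in $\Omega$. We say that the algorithm is in \emph{phase} $f$ if
\begin{itemize}
\item $\Omega$ consists of the diagonal and arcs, and contains the bypass,
\item all gates of $T_f$ are open, and
\item no gate with positive gain in state $f$ is open.
\end{itemize}
We normalize $\pi(v_k)=0$.

\begin{lma}\label{L:pot}
In phase $f$ the following holds.
\begin{enumerate}
\item[(a)] The support of $\psi_f$ is active, and $\pi=\pi_f$ on the skeleton.
\item[(b)] If $x$ is neither a skeleton node nor a sink, then $\pi(x)$ is the minimum of $c(x,y)+\pi(y)$ over the arcs $x\to y$ in $\Omega$. If only one arc attains the minimum, it is active.
\item[(c)] For each gate $e=(a\to b)$, either the feed is active and $\pi(m_e)=h_e$, or the whole inlet is active and $\pi(a)-\frac14\le\pi(m_e)<\pi(a)$.
\item[(d)] All potentials lie in $[-V/4,5V/4]$. The phase continues until a gate of positive gain opens.
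\end{enumerate}
\end{lma}

\begin{proof}
(a) Let $\varphi$ be the current optimal flow, and consider a cycle in the decomposition of $\varphi-\psi_f$. It uses arcs of $\Omega$ forward and arcs of $\supp\psi_f$ backward. So it avoids the sinks, the timers, the followers and $o$, and splits into passages from one skeleton node to the next. Define the excess of a passage from $x$ to $y$ as its cost minus $\pi_f(x)-\pi_f(y)$.

A passage along the bypass or along a whole route of $T_f$, in either direction, has excess $0$. A passage along any other open route has excess at least $1$, by Lemma \ref{L:skeleton}(b). Every remaining passage ends with an anchor arc $p\to a$ of a short fuse. Its excess is the cost of the route from $a$ to $p$, which is positive. Since $T_f$ is a tree, not all passages are of the first kind. So the cycle has positive cost, contradicting the optimality of $\varphi$. The decomposition thus consists of paths, and $\|\varphi-\psi_f\|_\infty\le K/2$. This gives (a).

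(b) Such a node has supply $1$, so one of its outgoing arcs is active.

(c) Consider $m_e$ together with the nodes of its gate from which it is reached along active arcs between new nodes of the gate. This set has negative total supply, so an active arc enters it. That arc is the feed or the entry arc. In the second case an active path of cost in $(0,\frac14]$ leads from $a$ through the inlet to $m_e$.

(d) Skeleton potentials lie in $[-V/8,9V/8]$, and $\pi(o)=V/2$. By (b) and (c), every other potential is within $2^k+1$ of one of these. So configurations of cost $2V$ have negative gain and are not accepted. The diagonal and the support of $\psi_f$ are active and are not removed.
\end{proof}

\subsection{Fuses and tail clearing}

It is convenient to run GenCol in continuous time. Give each configuration $e$ an independent Poisson point process of intensity $1/3$ on $[0,\infty)^2$. At a point $(t,y)$ of this process, perform an iteration accepting $e$ if $g(e)>0$ and $y\le d(e)$ just before time $t$. The resulting sequence of iterations has the law described in Section \ref{S:GenCol}. From now on $t$ denotes this continuous time.

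Call a point with $y\le3$ a \emph{ring}, so that each configuration rings at rate $1$. Given $N$ consecutive links of a fuse and a time $t$, their \emph{passage time} is the time needed, starting at $t$, to wait for a ring of the first, then for a ring of the second, and so on. Let $H=2^{k+1}\ell$, and consider the following events.
\begin{enumerate}
\item[(E1)] Every configuration has a point with $y\le2$ in every subinterval of $[0,H]$ of length $\tau$.
\item[(E2)] For all $t\le H$, the passage time of any $N$ consecutive links differs from $N$ by at most $\sqrt{2N\tau}+\tau+1$.
\end{enumerate}
A given interval of length $\tau/2$ contains no point with $y\le2$ with probability $e^{-\tau/3}$. A sum of $N$ independent standard exponential variables differs from $N$ by more than $\sqrt{2N\tau}+\tau$ with probability at most $2e^{-\tau}$ \cite[Section 2.4]{BLM}. The arrival time of a passage is monotone in its starting time, so for (E2) it suffices to apply this at integer times. A union bound shows that (E1) or (E2) fails with probability
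\[
O(\ell^2He^{-4k})=O(k^916^ke^{-4k}),
\]
which is at most $2^{-k}$ for large $k$. We assume (E1) and (E2), and the rest of the argument is deterministic. All times considered will lie in $[0,H]$.

By (E1), no configuration keeps a positive gain for time $\tau$ without being accepted. All fuses have length $L\le20k\Lambda$, so
\begin{equation}\label{eq:dev}
\sqrt{2L\tau}+\tau+2<\Lambda .
\end{equation}
A fuse is \emph{clear} if none of its links is in $\Omega$, and \emph{complete} if all are. It is \emph{lit} if $\pi(\alpha)\ge\pi(\omega)+\lambda+1$, and \emph{quenched} if $\pi(\alpha)<\pi(\omega)+\lambda$.

\begin{lma}\label{L:fuse}
As long as the algorithm is in some phase, the following holds for a fuse of length $L$.
\begin{enumerate}
\item[(a)] If it belongs to a gate and is clear at time $t$, it is incomplete up to and including time $t+L-\Lambda$.
\item[(b)] If it is lit from time $t$ on, it is complete by time $t+L+\Lambda$ and stays complete while it is lit.
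\item[(c)] If it is quenched from time $t$ on, then from time $t+\tau$ on its links have negative gain while it is quenched.
\end{enumerate}
Statement (a) also covers the iteration which ends a phase.
\end{lma}

\begin{proof}
We use Lemma \ref{L:pot}(b) throughout. If link $r$ is missing from $\Omega$, the active configurations in row $p_r$ are the diagonal one and the anchor arc. So $d\ge3$ for this link. If $r\ge2$ and $p_{r-1}$ is not a tap, no other arc enters $p_{r-1}$. Then $d=3$, and the link can be accepted only at a ring.

(a) If links $r-1$ and $r$ are both missing, then $\pi(p_{r-1})=\pi(p_r)=\pi(\alpha)$, and link $r$ has negative gain. So after time $t$ the links are first accepted in increasing order. Apply (E2) to links $2,\dots,L$ and use \eqref{eq:dev}.

(b) Suppose links $1,\dots,r$ are in $\Omega$, where $r\ge0$. Along them, each of $p_1,\dots,p_r$ obtains a value smaller than $\pi(\alpha)$. So these links are active and stay in $\Omega$. If link $r+1$ is missing, it has positive gain and is accepted no later than at its next ring. Apply (E2) to all links.

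(c) By induction on $r$, we have $c(p_r,p_{r-1})+\pi(p_{r-1})>\pi(\alpha)$ and $\pi(p_r)\ge\pi(\alpha)$. So a missing anchor arc has positive gain and is accepted within time $\tau$. Once present it is active and stays in $\Omega$. Then $\pi(p_r)=\pi(\alpha)$, and link $r$ has negative gain.
\end{proof}

In a low phase the low timer is lit and the high timer is quenched. In a high phase the roles are reversed. The lit timer forces the algorithm to forget.

\begin{lma}\label{L:flush}
Suppose a phase starts at time $t$, lasts longer than $\Lambda$, and its lit timer is clear at time $t$. Then at least $Q$ iterations occur in $(t+2\tau,t+\Lambda]$. If a fuse is quenched on $[t+\tau,t_*)$, where $t_*\ge t+\Lambda$ is no later than the end of the phase, then it is clear at time $t_*$.
\end{lma}

\begin{proof}
By the previous proof, the links of the lit timer are accepted in increasing order and stay in $\Omega$. Say that $p_r$ is reached when link $r$ is accepted. The last $10\tau-1$ links up to any tap can be accepted only at rings. By (E2), more than $2\tau$ time passes before the first tap is reached, and also between consecutive taps. Again by (E2), the last tap is reached before $t+\Lambda-\tau$.

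A reached tap $p_r$ offers a follower the value $\pi(\omega)+(2L-r)\eta<\pi(\omega)+1$. An unreached tap offers at least $\pi(\alpha)$. So the most recently reached tap is strictly the best, and every missing arc from a follower to it has positive gain. By (E1), each of the $RF$ follower arcs of this timer lies in $\Omega$ at some time in $(t+2\tau,t+\Lambda]$. At most $Q$ of them were present at time $t+2\tau$. Since $RF\ge4\beta\ell\ge2Q$, at least $Q$ are accepted in this interval.

By Lemma \ref{L:fuse}(c), the links of the quenched fuse are inactive and cannot be accepted from time $t+2\tau$ until $t_*$. Such a link is older than every configuration accepted after $t+2\tau$. If it survived until $t+\Lambda$, so would all of those, and $\Omega$ would have more than $Q$ elements after tail clearing.
\end{proof}

\subsection{Proof of Theorem \ref{T:lower}}

We first record a consequence of Lemma \ref{L:pot}(c):
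\begin{equation}\label{eq:feed}
\begin{gathered}
\text{if }g_1(e)\le-2\text{ in a phase starting at time }t,\\
\text{then }\pi(m_e)=h_e\text{ from }t+\tau\text{ until the phase ends.}
\end{gathered}
\end{equation}
Indeed, the feed has gain $h_e-\pi(m_e)$. If it is missing, then $\pi(m_e)<\pi(a)<h_e$, so it is accepted within time $\tau$. If it is present, then $\pi(m_e)\ge h_e>\pi(a)$, so it is active and stays. Note also that the long fuse of $e$ is quenched whenever $\pi(m_e)=h_e$ and $g_2(e)\le-2$.

We show by induction that the algorithm passes through the phases $f_0,f_0-2,\dots,3$ in this order, and that each low phase $f$ starts in the following situation.
\begin{enumerate}
\item[($\ast$)] The low timer is clear. So is the short fuse of every gate outside $T_f$, except possibly the gate that has just left the tree.
\end{enumerate}
The exceptional gate has level $i(f)$ and negative gain. The initial set satisfies ($\ast$). Suppose that a low phase $f\ge7$ starts at time $t$ with ($\ast$), and put $i=i(f)$, $i'=i(f-2)$.

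\medskip\noindent\emph{Step 1: long fuses are cleared in the low phase.}
By Lemma \ref{L:fuse}(a), the clear short fuses in ($\ast$) stay incomplete until $t+2\Lambda$. So the phase lasts longer than $\Lambda$, and Lemma \ref{L:flush} applies. In particular the high timer is clear when the phase ends.

Let $e\notin T_f$ have level $j\ne i$. While its short fuse is incomplete, $\pi(m_e)=h_e$ by Lemma \ref{L:pot}(c), and its long fuse is quenched by Lemma \ref{L:skeleton}(a). Hence this fuse is clear at time $t+\Lambda$, and therefore
\begin{equation}\label{eq:above}
\text{the long fuse of $e$ is incomplete on }[t+\Lambda,\,t+L_j].
\end{equation}
If $j<i$, then \eqref{eq:feed} applies as well, and
\begin{equation}\label{eq:below}
\text{the long fuse of $e$ is clear when the phase ends.}
\end{equation}

\medskip\noindent\emph{Step 2: the gate $e_f$ opens first.}
Write $e_f=(a\to b)$ and let $m$ be its sink. Recall that $\pi(a)\ge\pi(b)+2^i+V/2$. While the inlet is not contained in $\Omega$, we have $\pi(m)=h_{e_f}\le\pi(b)+2^i-2$. The end of the long fuse then has potential at most $\pi(b)+2^i$, so the short fuse is lit. Once it is complete, the entry arc has positive gain if it is missing. Unless the phase ends earlier, the inlet is thus in $\Omega$ by time $t+4\Lambda+\tau$.

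Suppose the inlet is in $\Omega$ and the gate is not open. Then $\Omega$ contains a path from $a$ along the route up to the first missing link, and from there along an anchor arc to $m$. So $\pi(m)\ge\pi(a)-\frac14>h_{e_f}$. By Lemma \ref{L:pot}(c) the inlet is active and stays in $\Omega$, and the long fuse is lit. By Lemma \ref{L:fuse}(b), the phase ends at a time
\[
t'\le t+L_i+6\Lambda .
\]
All other gates of positive gain have level $j>i$. They cannot open by then, because of \eqref{eq:above} and $L_j\ge L_i+20\Lambda$. So it is $e_f$ which opens at time $t'$.

\medskip\noindent\emph{Step 3: phase $f-2$ starts, and $e_{f-2}$ opens first.}
Let $e$ be a gate of level $j$ with positive gain in state $f-2$. By Lemma \ref{L:skeleton}(c), $e\notin T_f$ and $j\ne i$. Its long fuse is incomplete at time $t'$, by \eqref{eq:below} if $j<i$ and by \eqref{eq:above} if $j>i$. Hence phase $f-2$ starts at $t'$. Moreover this fuse stays incomplete until
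\[
t'+L_j-\Lambda\quad\text{if }j<i,\qquad\qquad t'+L_j-L_i-6\Lambda\quad\text{if }j>i .
\]
Both times exceed $t'+\Lambda$, so Lemma \ref{L:flush} applies to the new phase. If $e\ne e_{f-2}$, then $j>i'$, and both times exceed $t'+L_{i'}+6\Lambda$. For the second one we use $\min(i,i')=1$, which gives $L_j-L_i-L_{i'}\ge20\Lambda-L_1=17\Lambda$.

Now write $e_{f-2}=(a\to b)$ and let $m$ be its sink. Since $g_1\le-2$, both alternatives of Lemma \ref{L:pot}(c) give $\pi(m)\ge\pi(a)-\frac14$. So the long fuse is lit throughout the phase and is complete within time $L_{i'}+\Lambda$. From then on the short fuse is lit, and the inlet is completed within a further $4\Lambda+\tau$. Therefore the phase ends at a time $t''\le t'+L_{i'}+6\Lambda$, with the opening of $e_{f-2}$.

\medskip\noindent\emph{Step 4: short fuses are cleared in the high phase.}
Let $e=(a\to b)$ be a gate of level $j$ outside $T_{f-2}$, other than $e_{f-2}$. By Lemma \ref{L:skeleton}(a) and \eqref{eq:feed}, $\pi(m_e)\ge\pi(a)+2$ on $[t'+\tau,t'')$. From the end $p$ of its long fuse, an active path leads either to $m_e$ or through all links to $b$. In the first case $\pi(p)\ge\pi(m_e)>\pi(a)$. In the second case the long fuse is complete, so by Step 3 the gain of $e$ is not positive. It is then at most $-1$, and $\pi(p)\ge\pi(b)+2^j-\frac14>\pi(a)$.

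Thus the short fuse of $e$ is quenched on $[t'+\tau,t'')$, as is the low timer. By Lemma \ref{L:flush} they are clear at time $t''$. The only gate outside $T_{f-4}$ which can be open at $t''$ is the one that has just left the tree, and its gain is negative. So phase $f-4$ starts at $t''$ with ($\ast$). This completes the induction. There are fewer than $2^{k+1}$ phases, each of length at most $L_k+6\Lambda\le\ell/2$, so all times used lie in $[0,H]$.

\medskip\noindent\emph{Step 5: the error.}
In phase $f$ the cost is
\[
\langle\sigma,\pi\rangle=K\operatorname{cost}(\varphi_f)+\langle\sigma',\pi-V/2\rangle ,
\]
and the last term has modulus at most $3KV/4$ by Lemma \ref{L:pot}(d). By Lemma \ref{L:skeleton}, $\operatorname{cost}(\varphi_f)-\operatorname{cost}(\varphi_{f-2})$ is twice the gain of $e_f$, hence at least $V$.

There are $2^{k+1}-4$ phases before phase $3$, and each contains at least $Q\ge2\ell$ iterations by Lemma \ref{L:flush}. After at most $2^k\ell$ iterations, at most $2^{k-1}$ of them have ended, and at least $2^k+2$ have not. So the cost will still fall by at least $2^kKV$. Dividing by the total mass $2^{k+3}K\ell$ gives an error of at least $V/(8\ell)=\|c\|_\infty/(16\ell)$. \qed

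\section{The multi-marginal case}

For $N\ge2$ marginals on $\ell_1,\dots,\ell_N$ points put $n=\ell_1+\dots+\ell_N$. Friesecke and Penka \cite{FP} show that changing one entry of a parent can leave GenCol at a non-optimal plan. They prove convergence for $\beta\ge2$ under the wider search rule which keeps one entry of the parent and redraws the others. The same improvement in storage is available there.

\begin{cor}
With the wider search rule, Theorem \ref{T:conv} holds for any number of marginals.
\end{cor}

\begin{proof}
The constraints have rank $n-N+1$, so the plans on an edge of the polytope use at most $n-N+2\le n$ configurations in total. Every configuration is a child of some active one, so \eqref{eq:prob} holds with a positive constant depending only on the $\ell_i$. Nothing else was used in the proof of Theorem \ref{T:conv}.
\end{proof}

\section{Conclusions}

Two-marginal GenCol converges as soon as it can store one extreme plan and one child. Its expected error decays geometrically, at a rate set by the resolution of the marginals. In the worst case this dependence cannot be avoided, and it cannot be removed by enlarging the storage to $n^{2-\varepsilon}$. Restarts on rounded marginals do remove it, with $2n$ stored configurations.

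We have not tried to optimize the powers of $n$. The cost in the counterexample is specially designed, and it remains open whether GenCol without restarts is polynomial, for arbitrary marginals, for the quadratic cost in a fixed dimension.

\end{document}
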